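# An exponential lower bound for Benders Decomposition with local cuts on nonconvex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of smooth nonconvex programs with $d$ linking variables is constructed whose Benders subproblems are linear programs with $O(d^{3/2})$ variables and constraints. Every Kuhn-Tucker point is a global minimizer, and an SQP method reaches an approximate one in polynomially many iterations. Nevertheless, every Benders or bundle method, deterministic or randomized, that sees only exact local values and slopes of the subproblems needs $e^{\Omega(d)}$ subproblems in the worst case to do the same. In one version of the family, even a feasible point takes this long to find. In another, all subproblems are strictly feasible and have bounded multipliers. Neither the feasibility restoration of Grothey, Leyffer and McKinnon nor an exact penalty removes the bound. For convex subproblems, under a constraint qualification on the undecomposed problem only, a polynomial bound is recovered by combining a penalty with a proximal term in the subproblem variables.

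**Keywords:** Nonlinear Programming, Benders Decomposition, Bundle Methods, Feasibility Restoration, Oracle Complexity.

## 1 Introduction

The subject of this note is the price of solving a Nonlinear Programming (NLP) problem through its Benders subproblems rather than as a whole.

Grothey, Leyffer and McKinnon [6] gave a convex example on which Benders Decomposition approaches a non-stationary point through infeasible subproblems. They proposed a feasibility restoration and suggested that their analysis carries over to nonconvex problems if the cuts are shifted down. They also observed that subproblems can behave much worse than the problem they come from, and asked whether this speaks against decomposition at the NLP level. An example for one algorithm cannot settle this question, because a better master problem might avoid the difficulty. The aim here is a result that holds for every choice of master problem.

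The setting is

$$
(P)\quad
\begin{cases}
\underset{x,y}{\text{minimize}} & f(x,y)\\
\text{subject to} & c(x,y)\le 0\\
& z=(x,y)\in Z:=X\times Y,
\end{cases}
$$

with linking variables $y\in\mathbb R^d$ and optimal value $f^*$. Unmarked norms are Euclidean, $\mathbf 1$ is the vector of ones, and $c^+=\max(0,c)$. Three assumptions are used.

**A1** $f$ and $c$ are twice continuously differentiable, and convex in $x$ for each fixed $y$.

**A2** $X$ and $Y$ are nonempty polytopes.

**A3** There is $\sigma>0$ such that for every $z\in Z$ some $z'\in Z$ satisfies $c(z)+\nabla c(z)^T(z'-z)\le-\sigma\mathbf 1$.

Assumption **A3** says that all linearizations of $(P)$ are strictly feasible. For jointly convex $c$ it follows from Slater's condition, so the problems of [6] are included. Let $D\ge1$ bound the diameter of $Z$. Let $L\ge1$ bound $\|\nabla f\|$, $\|\nabla^2f\|$, $\sum_j\|\nabla c_j\|$ and $\sum_j\|\nabla^2c_j\|$ on $Z$.

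Stationarity is measured by the reduction that the linearized problem predicts,

$$
\chi(z)=\max\{-\nabla f(z)^T(z'-z):\ c(z)+\nabla c(z)^T(z'-z)\le0,\ z'\in Z\}.
$$

By LP duality, a feasible $z$ is a Kuhn-Tucker point exactly when $\chi(z)=0$. A point $z\in Z$ is called *$\epsilon$-stationary* if $\chi(z)\le\epsilon$ and $\|c^+(z)\|_1\le\epsilon$.

Fixing $y$ gives four convex problems in $x\in X$:

$$
\begin{array}{lll}
(S(y)) & \text{minimize } f(x,y) & \text{subject to } c(x,y)\le0,\\
(F(y)) & \text{minimize } \|c^+(x,y)\|_1, &\\
(R(y)) & \text{minimize } f(x,y) & \text{subject to } c(x,y)\le b,\\
(E(y)) & \text{minimize } f(x,y)+\mu\|c^+(x,y)\|_1. &
\end{array}
$$

The first two are the usual optimality and feasibility subproblems. The value of the first is written $v(y)$. The third is the restoration problem of [6], in which $b=m_1\max(\epsilon_1\mathbf 1,c(\hat x,y))$, the point $\hat x$ solves $(F(y))$, $m_1>1$ and $\epsilon_1>0$. Its value function is taken with $b$ held fixed. The fourth is the elastic, or exact penalty, subproblem with parameter $\mu>0$.

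Each primal-dual solution $(x,\lambda)$ gives a *slope* $w=\nabla_yf+\nabla_yc\,\lambda$, with $\nabla_yf$ omitted for $(F(y))$. This is the multiplier of the constraint that fixes $y$, and it is the gradient of the Benders cut.

A *local Benders method* repeatedly chooses a trial point $y\in Y$, one of the four subproblems, and its parameters. The *reply* consists of

- the germ at $y$ of the value function of that subproblem, that is, its values arbitrarily near $y$, and
- the set of all slopes at $y$.

The method may use all earlier replies, unlimited computation and (measurable) randomization. It may know the family from which the problem is drawn. Its final answer counts as a trial point. This is a local oracle model in the sense of Nemirovski and Yudin [12]. It covers cutting plane, bundle, level and trust-region masters, any rule for shifting cuts, and higher derivatives of the value functions. A solver that returns a single slope is covered if its choice depends only on the reply.

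If $(P)$ is jointly convex, the cuts form a separation oracle and the ellipsoid method needs only polynomially many of them [12]. Without joint convexity, Sahinidis and Grossmann [13] and Bagajewicz and Manousiouthakis [1] showed that implementations of Geoffrion's method [5] can stop at points that are not local minimizers. These examples again concern particular algorithms. Convergence results for nonconvex primal decomposition, such as [14], impose regularity on the subproblems. To our knowledge, no superpolynomial gap between $(P)$ and its decomposition has been proved for all local methods.

Section 2 proves such a gap. It gives problems satisfying **A1**–**A3**, with linear subproblems and with $L$, $D$, $1/\sigma$ polynomial in $d$, on which every local Benders method needs at least $\frac14e^{d/512}$ trial points to find a $\frac12$-stationary point with probability $\frac12$. Section 3 shows that SQP needs only polynomially many iterations, and that a change to the subproblem gives Benders Decomposition a polynomial bound as well.

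## 2 Exponentially many non-stationary iterates

The idea is easiest to see in a game. One player chooses $p$ to minimize, and the other chooses $q$ to maximize, the payoff

$$
(2q-p)^Tu-(a^Tu)(1-p^Tq),
$$

where $p$ and $q$ lie in the unit ball. If $|a^Tu|<\|u\|$, both players choose $u/\|u\|$. The second term then vanishes, and the value $\|u\|$ says nothing about $a$. For a random $a$ of constant length this happens at all but an exponentially small fraction of directions. Yet the second term creates descent directions in the remaining fraction.

To obtain smooth constraints and linear subproblems, the ball must be replaced by a polytope. The cancellation must remain exact, since any error could reveal $a$.

Let $m=\lceil128\sqrt d\,\rceil$. The index $i$ runs over $1,\dots,d$, the indices $j,l$ run over $-2m,\dots,2m$, and $\xi_j=j/m$. For an array $p=(p_{ij})$ whose rows are probability vectors, put

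$$
\bar p_i=\sum_j\xi_jp_{ij},\qquad V(p)=\sum_{i,j}\xi_j^2p_{ij}.
$$

Let $Q$ be the polytope of such arrays with $V(p)=1$. It is nonempty, and $\|\bar p\|\le1$ on $Q$. Define

$$
K(p,q)=\sum_{i,j,l}\kappa_{jl}\,p_{ij}q_{il},\qquad
\kappa_{jl}=\frac{|j-l|\,(|j-l|-1)}{2m^2}\in[0,8].
$$

Here $\kappa_{jl}=\frac12(\xi_j-\xi_l)^2-\frac1{2m}|\xi_j-\xi_l|$. For $p,q\in Q$,

$$
\sum_{i,j,l}p_{ij}q_{il}(\xi_j-\xi_l)^2=2-2\bar p^T\bar q\le4,
$$

so the Cauchy-Schwarz inequality gives $\sum p_{ij}q_{il}|\xi_j-\xi_l|\le2\sqrt d$. Therefore

$$
0\le K(p,q)\le2,\qquad K(p,q)\ge1-\bar p^T\bar q-\tfrac1{128}. \tag{1}
$$

An instance is specified by a vector $a$, a function $h$ and a number $\beta$.

- The vector $a$ belongs to $\{\pm8/\sqrt d\}^d$, so $\|a\|=8$. Put $Q_a=\{p\in Q:a^T\bar p\le1\}$. This set is nonempty because $Q$ is invariant under $j\mapsto-j$.
- The function $h:\mathbb R\to\mathbb R$ is *admissible*. This means that $h$ is $C^\infty$, that $|h(s)-s|$, $|h'(s)-1|$ and $|h''(s)|$ are at most $\frac12$, and that $h'(s)=1$ for $|s|\ge2$. Put $u=H(y)=(h(y_1),y_2,\dots,y_d)$.
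- The number $\beta$ is either $0$ or $M:=10^5d^2$.

With $g_{il}=2\xi_lu_i-(a^Tu)\sum_j\kappa_{jl}p_{ij}$, the problem is

$$
(P_\beta)\quad
\begin{cases}
\underset{p,t,\eta,y}{\text{minimize}} & \eta\\
\text{subject to} & c_0:=t_0+\sum_it_i-\bar p^Tu-\eta\le0\\
& c_{il}:=2\,(g_{il}-t_i-\xi_l^2t_0)\le0\quad\text{for all }i,l\\
& p\in Q_a,\quad t\in[-M,M]^{d+1},\quad-1\le\eta\le\beta\\
& y\in[-30,30]^d.
\end{cases}
$$

The subproblem variables are $x=(p,t,\eta)$, and the last two lines define $X$ and $Y$. For fixed $y$ this is an LP with $O(d^{3/2})$ variables and constraints.

The game behind $(P_\beta)$ is

$$
G(p,q,u)=(2\bar q-\bar p)^Tu-(a^Tu)K(p,q),
$$

$$
\psi(p,u)=\max_{q\in Q}G(p,q,u),\qquad\varphi(u)=\min_{p\in Q_a}\psi(p,u).
$$

These functions are positively homogeneous in $u$, and by (1) they are $19$-Lipschitz in $u$. In particular $|\psi|<M/2$ when $\|u\|_\infty\le31$, which includes all $u\in H(Y)$. LP duality gives

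$$
\psi(p,u)=\min_t\Big\{t_0+\sum_it_i:\ t_i+\xi_l^2t_0\ge g_{il}\text{ for all }i,l\Big\}-\bar p^Tu. \tag{2}
$$

For $\|u\|_\infty\le31$, every minimizer in (2) satisfies

$$
\|t\|_\infty\le M/5. \tag{3}
$$

To see this, note that $|g_{il}|\le\Gamma:=2108\sqrt d$, so $t_0+\sum_it_i\le d\Gamma$. The constraints with $l=0$ give $t_0\le2d\Gamma$, and those with $l=2m$ give $t_0\ge-\Gamma$. Hence $t_i=\max_l(g_{il}-\xi_l^2t_0)$ lies in $[-\Gamma,5\Gamma]$, and (3) follows.

The first two lemmas show that the undecomposed problem is well behaved.

**Lemma 2.1** For $p\in Q_a$, the vector $r=a/8-\bar p$ satisfies $\|r\|\le2$ and $\psi(p,r)\le-\frac14$.

**Proof:** Put $\tau=a^Tr=8-a^T\bar p\in[7,16]$. Then $\|r\|^2\le2-a^T\bar p/4=\tau/4\le4$.

Let $q\in Q$ and $s=\|\bar q-\bar p\|$. Since $\|\bar q\|\le1$, (1) gives

$$
K(p,q)\ge\tfrac12s^2+\tfrac12(1-\|\bar p\|^2)-\tfrac1{128}.
$$

Consequently

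$$
\begin{aligned}
G(p,q,r)&=\bar p^Tr+2(\bar q-\bar p)^Tr-\tau K(p,q)\\
&\le\tfrac18-\Big[\|\bar p\|^2+\tfrac\tau2(1-\|\bar p\|^2)\Big]+\Big[2s\|r\|-\tfrac\tau2s^2\Big]+\tfrac\tau{128}.
\end{aligned}
$$

The first bracket is at least $1$. The second is at most $2\|r\|^2/\tau\le\frac12$. The total is at most $\frac18-1+\frac12+\frac18=-\frac14$. $\square$

**Lemma 2.2** Problem $(P_\beta)$ satisfies **A1**–**A3** with $\sigma=1/(8d)$, and $L$ and $D$ are bounded by a fixed polynomial in $d$. Moreover $f^*=-1$ and $\chi(z)=\eta+1$ on $Z$. In particular, every Kuhn-Tucker point is a global minimizer.

**Proof:** The data are polynomials of degree at most two in $(x,u)$. Their number, their coefficients and the variable bounds are polynomially bounded in $d$, and $h'$, $h''$ are bounded. This gives **A1**, **A2** and the bounds on $L$ and $D$.

Fix $z\in Z$ and consider points $z'$ with the same $p$. For fixed $p$ the constraints are linear in $(t,\eta,u)$. Their linearization at $z$, evaluated at $z'$, therefore equals their value at $(p,t',\eta',u')$, where

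$$
u'=\big(h(y_1)+h'(y_1)(y_1'-y_1),\ y_2',\dots,y_d'\big).
$$

Every $u'$ with $\|u'\|\le10$ arises from some $y'\in Y$. Indeed $|y_1'|\le10.5$ if $|y_1|\ge2$, and $|y_1'|\le2+2(10+2.5)=27$ otherwise.

Take $u'=5r$ with $r$ from Lemma 2.1, so that $\psi(p,u')\le-\frac54$. Take $\eta'=-1$. Let $t'$ be a minimizer in (2) with $t_1,\dots,t_d$ raised by $1/(8d)$. By (3), $z'\in Z$. The linearized constraints satisfy $c_0\le-\frac18$ and $c_{il}\le-1/(4d)$. This proves **A3** and $\chi(z)=\eta+1$.

The same $(p,t',\eta')$ with $y'=H^{-1}(5r)$ is feasible in $(P_\beta)$, so $f^*=-1$. $\square$

Next consider what the subproblems reveal. Let

$$
N(u)=\max_{p\in Q}\bar p^Tu,
$$

and let $Q(u)$ be the set of maximizers. Neither depends on $a$.

**Lemma 2.3** Let $u\ne0$, $n=u/\|u\|$ and $q\in Q(u)$. Then $N(u)>0$, $\|\bar q-n\|\le2^{-7}$, and

$$
N(u)-\bar p^Tu\ \ge\ \tfrac12\|u\|\,K(p,q)\qquad\text{for all }p\in Q. \tag{4}
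$$

**Proof:** For $0\le\tau\le2$, let $p^\tau$ be the array whose $i$th row has mean $\tau n_i$ and is supported on the two grid points enclosing $\tau n_i$. It depends continuously on $\tau$. Each row has variance at most $1/(4m^2)$, so

$$
\tau^2\le V(p^\tau)\le\tau^2+2^{-16}.
$$

Hence $V(p^\tau)=1$ for some $\tau\le1$, and this $\tau$ is at least $1-2^{-16}$. Thus $(1-2^{-16})\|u\|\le N(u)\le\|u\|$, and $\|\bar q-n\|^2\le2-2\bar q^Tn\le2^{-15}$.

Let $s/2$ be a multiplier of the constraint $V(p)=1$ in the LP that defines $N(u)$. Then $N(u)$ is the maximum of $\bar p^Tu-\frac s2(V(p)-1)$ over all arrays whose rows are probability vectors. Inserting the array $p^\tau$ with $\tau=2$, for which $3\le V-1\le4$, shows that $s\ge\|u\|/2$.

Define the reduced costs

$$
\varrho_{ij}=\max_l\big(\xi_lu_i-\tfrac s2\xi_l^2\big)-\big(\xi_ju_i-\tfrac s2\xi_j^2\big)\ge0.
$$

For $p\in Q$ they satisfy $N(u)-\bar p^Tu=\sum_{i,j}p_{ij}\varrho_{ij}$. In particular $\varrho_{il}=0$ whenever $q_{il}>0$.

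The sequence $j\mapsto\varrho_{ij}$ is nonnegative and has constant second difference $s/m^2$. Moving away from such an index $l$, its increments are therefore at least $0,\ s/m^2,\ 2s/m^2,\dots$. This gives $\varrho_{ij}\ge s\kappa_{jl}$. Multiplying by $p_{ij}q_{il}$ and summing yields (4). $\square$

Call $u$ *blind* if $|a^Tu|<\frac12\|u\|$. The blind vectors form an open set that excludes $0$.

**Lemma 2.4** If $u$ is blind, then $\varphi(u)=N(u)$. The set of optimal strategies of each player is $Q(u)$, and $K=0$ on $Q(u)\times Q(u)$.

**Proof:** The last claim follows from (4) and $K\ge0$.

Let $p^*\in Q(u)$. Lemma 2.3 gives $a^T\bar p^*\le\frac12+8\cdot2^{-7}<1$, so $p^*\in Q_a$. Put $\tau=2|a^Tu|/\|u\|<1$. By (4) and the symmetry of $K$, all $p,q\in Q$ satisfy

$$
\begin{aligned}
G(p,p^*,u)&\ge N(u)+(1-\tau)\big(N(u)-\bar p^Tu\big),\\
G(p^*,q,u)&\le N(u)-(2-\tau)\big(N(u)-\bar q^Tu\big).
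\end{aligned}
$$

Thus $(p^*,p^*)$ is a saddle point with value $N(u)$. The same inequalities show that no strategy outside $Q(u)$ is optimal for either player. $\square$

**Lemma 2.5** If $H(y)$ is blind, the reply at $y$ from each of the four subproblems is given by a formula that does not involve $a$, and involves $h$ only through its germ at $y_1$. For all $y\in Y$, with $u=H(y)$,

$$
v(y)=\max(\varphi(u),-1)\ \text{ if }\varphi(u)\le\beta,\qquad v(y)=\infty\ \text{ otherwise.} \tag{5}
$$

If $\beta=M$, every $(S(y))$ has a point with $c<0$, and all multipliers of $c$ lie in $[0,1]$.

**Proof:** Suppose for now that the vector $b$ in $(R(y))$ has the entry $b_0\ge0$ for $c_0$ and a common entry $b_1\ge0$ for all $c_{il}$. For the other subproblems put $b=0$. Let $\bar b=b_0+db_1/2$.

Let $\nu=0$ for $(F)$ and $\nu=1$ otherwise. Let $I=[0,\infty)$ for $(S)$ and $(R)$, $I=[0,1]$ for $(F)$, and $I=[0,\mu]$ for $(E)$. In each case the Lagrangian is $\nu\eta+\lambda^T(c-b)$, with every component of $\lambda$ in $I$. Define the nondecreasing function

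$$
\pi(s)=\sup_{\lambda_0\in I}\ \min_{-1\le\eta\le\beta}\{\nu\eta+\lambda_0(s-\eta-\bar b)\}. \tag{6}
$$

*Values.* First drop the bounds on $t$. The Lagrangian is bounded below in $t$ exactly when $2\lambda_{il}=\lambda_0q_{il}$ for some $q\in Q$. In that case

$$
\lambda^T(c-b)=\lambda_0\big(G(p,q,u)-\eta-\bar b\big). \tag{7}
$$

Since $\lambda_{il}\le\lambda_0/2$, the only remaining restriction is $\lambda_0\in I$. By LP duality, the optimal value for fixed $p$ is $\pi(\psi(p,u))$. The value of the subproblem is therefore $\pi(\varphi(u))$.

When the value for fixed $p$ is finite, it is attained by a minimizer in (2) with $t_1,\dots,t_d$ lowered by $\min(b_1,M)/2$. (If $b_1>M$, this choice already permits $\eta=-1$.) By (3), this $t$ lies strictly within its bounds. Reinstating the bounds therefore changes neither the value, nor the optimal $p$, nor the multipliers.

*Slopes.* By (7) and the minimax theorem, the optimal $\lambda_0$ are the maximizers in (6) at $s=\varphi(u)$. If $\lambda_0=0$, the slope is zero.

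If $\lambda_0>0$ is optimal, the accompanying $q$ are exactly the optimal strategies of the maximizing player. In this case $\pi(s)>\pi(\varphi(u))$ for $s>\varphi(u)$, so the optimal $p$ are exactly the optimal strategies of the minimizing player. The slopes are

$$
w=\lambda_0\nabla H(y)\big(2\bar q-\bar p-K(p,q)\,a\big).
$$

At a blind point, Lemma 2.4 shows that the reply consists of

$$
\text{the germ of }\pi\circ N\circ H,\quad\text{and the slopes }\ \lambda_0\nabla H(y)(2\bar q-\bar p), \tag{8}
$$

where $p,q\in Q(u)$ and $\lambda_0$ is a maximizer in (6) at $s=N(u)$.

*The vector $b$.* In $(F(y))$ every $\lambda_{il}$ is at most $\frac12$. A violated constraint would have multiplier $1$, so no solution violates any $c_{il}$. Hence $b$ has the assumed form, with

$$
b_1=m_1\epsilon_1,\qquad b_0=m_1\max(\epsilon_1,\varphi(u)-\beta).
$$

At a blind point these numbers do not involve $a$ either.

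*The subproblem $(S(y))$.* Evaluating (6) gives (5). Let $\beta=M$. A minimizer in (2) with $t_1,\dots,t_d$ raised by $1/d$, together with $\eta=M$, has $c<0$. Since $\varphi(u)<M$, the expression maximized in (6) is strictly decreasing for $\lambda_0\ge1$. Thus all multipliers are at most $1$. $\square$

The point with $H(y)=0$ is never blind. The next lemma makes it impossible to hit. As in the example of [6], it can be approached only in the limit.

**Lemma 2.6** There are a random admissible function $h$ and a fixed countable set $\mathcal C$ of smooth functions with the following properties. The zero $\zeta$ of $h$ takes each value with probability zero. Near every $s\ne\zeta$, the function $h$ coincides with a member of $\mathcal C$.

**Proof:** Let $B:\mathbb R\to[0,1]$ be a $C^\infty$ function that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. Let $C\ge1$ bound $|B'|$ and $|B''|$. Put $r_1=1$ and $r_{k+1}=2^{-k-1}r_k^{k+1}/C$.

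Take independent uniform signs $\theta_k$, put $\zeta_k=\sum_{i\le k}\theta_ir_{i+1}$, and define

$$
h(s)=s-\sum_{k\ge1}\theta_kr_{k+1}\,B\!\left(\frac{s-\zeta_{k-1}}{r_k}\right).
$$

For each fixed $j$, the $j$th derivative of the $k$th term is $O(2^{-k}r_k^{k+1-j})$. For $j\le2$ it is at most $2^{-k-1}$ in absolute value. All terms vanish for $|s|\ge\frac32$. Hence $h$ is admissible.

Let $\zeta=\lim\zeta_k$. Since $r_{k+1}\le r_k/4$, we have $|\zeta-\zeta_{k-1}|\le r_k/3$. Every bump therefore equals $1$ at $\zeta$, so $h(\zeta)=0$. The same estimate shows that distinct sign sequences give distinct $\zeta$.

The supports of the terms shrink to $\zeta$. Near any other point, $h$ therefore equals one of its partial sums. Let $\mathcal C$ consist of the partial sums for all finite sign sequences. $\square$

The lower bound now follows.

**Theorem 2.1** Let $d,T\ge1$ and $\beta\in\{0,M\}$. For every local Benders method there is an instance of $(P_\beta)$ on which, with probability at least $1-2Te^{-d/512}$, each of the first $T$ trial points $y$ has the following properties.

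1. For every $x\in X$, $\ \chi(x,y)+\|c^+(x,y)\|_1>1$. Thus no $(x,y)$ is $\frac12$-stationary.
2. If $\beta=0$, then $(S(y))$ is infeasible.
3. If $\beta=M$, then $v(y)>f^*+1$.

If the method uses only rational trial points, one can take $h(s)=s-1/\sqrt5$, so that $(P_\beta)$ is a bilinear program.

**Proof:** Draw $h$ as in Lemma 2.6 and, independently, draw $a$ uniformly. Fix the random choices of the method.

Consider a *reference run*, in which every call is answered by (8), with $N$ in place of $\varphi$ in the formula for $b_0$. The run is stopped if a trial point has $y_1=\zeta$. This run does not depend on $a$.

At a call with $y_1\ne\zeta$, the reference reply is determined by the call and a member of $\mathcal C$. By induction, only countably many histories can occur before the run is stopped, as $h$ varies. All trial points, including one that stops the run, therefore lie in a fixed countable set. By Lemma 2.6, the run is stopped with probability zero.

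Condition on an $h$ for which the run is not stopped. Its first $T$ trial points give fixed nonzero vectors $u$. For independent uniform signs, Hoeffding's inequality [8] states that

$$
\Pr\Big(\Big|\sum_i\pm u_i\Big|\ge s\|u\|\Big)\le2e^{-s^2/2}.
$$

With $s=\sqrt d/16$, each $u$ fails to be blind with probability at most $2e^{-d/512}$. So all $T$ are blind with probability at least $1-2Te^{-d/512}$. In that event, Lemma 2.5 and induction show that the true run agrees with the reference run for $T$ calls.

Averaging over the method's random choices gives a fixed pair $(a,h)$ for which the same probability bound holds. For rational trial points and $h(s)=s-1/\sqrt5$, the reference run is never stopped and the same argument applies.

It remains to check the three properties at a blind point, where $\varphi(u)=N(u)>0$. Properties 2 and 3 follow from (5). For any $x\in X$ and $q\in Q$,

$$
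G(p,q,u)-\eta=c_0+\tfrac12\sum_{i,l}q_{il}c_{il}\le\|c^+\|_1.
$$

Maximizing over $q$ gives

$$
\eta+\|c^+(x,y)\|_1\ge\psi(p,u)\ge\varphi(u)>0. \tag{9}
$$

Since $\chi=\eta+1$, property 1 follows. $\square$

**Remark 2.1** The order $e^{\Theta(d)}$ is exact for this family. By Lemma 2.1, $\varphi\circ H\le-\frac54$ somewhere in the ball $\|y\|\le10.5$. The function $\varphi\circ H$ is $28.5$-Lipschitz, so every $\frac1{114}$-net of this ball contains an optimal $y$. The usual volume bound gives such a net with at most $2395^d$ points. Up to the base of the exponential, no local Benders method improves on exhaustive search.

### 2.1 Significance for the complexity of Benders Decomposition

The theorem does not rest on the difficulty of global optimization. By Lemma 2.2 there are no spurious Kuhn-Tucker points, and every linearization of $(P_\beta)$ has the correct optimal value. With $\beta=0$, the theorem quantifies the observation in [6] that feasibility is harder to attain under decomposition. With $\beta=M$, it shows that strictly feasible subproblems with bounded multipliers do not remove the difficulty.

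The closest lower bounds concern arbitrary Lipschitz functions. Kornowski and Shamir [10] ruled out dimension-free guarantees for getting near an approximately stationary point. They used a norm that is modified inside a random cone whose apex is hard to locate, and that geometric idea is borrowed here. The new element is that such a function arises exactly as the value function of a polynomial-size LP, within a smooth problem that is itself easy. Lemmas 2.1–2.5 establish this.

Ding and Yuan [4] and Kornowski [9] proved exponential lower bounds for finding Goldstein stationary points deterministically. Randomization removes that obstacle [15], but it does not remove the present one. There is no conflict. For $d\ge2$, the function $\varphi$ has opposite gradients at almost all pairs of opposite blind vectors, so $0$ is Clarke stationary for $\varphi$. A method may thus approach a generalized stationary point of the value function which corresponds to no stationary point of $(P_\beta)$.

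## 3 Elastic Restoration & Benders Decomposition

In the example, the optimal $p$ depends only on the direction of $u$. Trial points that are close together near $u=0$ therefore produce cuts from subproblem solutions that are far apart. This suggests keeping $x$ near a reference point.

This section shows that such a device suffices under **A1**–**A3**. The ingredients are known: penalty estimates as in [2], local convexification as in [7] and [3], and a level-type master [11]. They are combined here to show how far the lower bound extends.

Let $0<\epsilon\le1$ and put

$$
\mu=1+LD/\sigma,\qquad\rho=L(1+\mu),\qquad\Phi=f+\mu\|c^+\|_1.
$$

Choose $\gamma\ge0$ and $\alpha>0$ such that $f+\frac\gamma2\|x\|^2$ is $\alpha$-strongly convex in $x$ for every $y$. The choice $\gamma=\alpha=1$ is always possible. Given a centre $\hat z=(\hat x,\hat y)$, the subproblem is

$$
(E_\gamma(y))\qquad\underset{x\in X}{\text{minimize}}\quad\Phi(x,y)+\tfrac\gamma2\|x-\hat x\|^2.
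$$

It can be read as a restoration problem in which the enlargement $b\ge0$ is bought at the price $\mu\|b\|_1$. It splits into the same blocks as $(S(y))$.

Define

$$
\omega=\rho+\frac{\rho^2}\alpha,\qquad W=\rho+\omega D,\qquad
\delta=\frac{\epsilon^2}{2(\rho+\gamma+\omega)D^2},\qquad
J=\left\lceil\Big(\frac{4WD}\epsilon\Big)^2\right\rceil,
$$

and

$$
\Psi(x,y)=\Phi(x,y)+\tfrac\gamma2\|x-\hat x\|^2+\tfrac\omega2\|y-\hat y\|^2.
$$

A solution $x$ of $(E_\gamma(y))$ with slope $w$ gives the following cut in the variable $y'$:

$$
\Psi(x,y)+\big(w+\omega(y-\hat y)\big)^T(y'-y)\le\Phi(\hat z)-\delta. \tag{10}
$$

**Benders Decomposition with Elastic Restoration**

> *Initialization:* Choose $\hat y\in Y$ and let $\hat x$ solve $(E(\hat y))$. Set $y=\hat y$ and start with no cuts.
>
> **REPEAT**
>
> &emsp;Solve $(E_\gamma(y))$ to obtain $x$ and a slope $w$.
>
> &emsp;**IF** $\Phi(x,y)\le\Phi(\hat z)-\delta/2$ **THEN**
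>
> &emsp;&emsp;Set $\hat z=(x,y)$ and discard all cuts.
>
> &emsp;**ELSE**
>
> &emsp;&emsp;Add the cut (10).
>
> &emsp;&emsp;*Master:* replace $y$ by the nearest point of $Y$ that satisfies all cuts.
>
> &emsp;**ENDIF**
>
> **UNTIL** the master is infeasible or holds $J$ cuts. Return $\hat z$.

Two lemmas prepare the analysis. Write

$$
\ell(z)=f(\hat z)+\nabla f(\hat z)^T(z-\hat z)+\mu\big\|\big(c(\hat z)+\nabla c(\hat z)^T(z-\hat z)\big)^+\big\|_1.
$$

Taylor's theorem gives $\Phi(z)\le\ell(z)+\frac\rho2\|z-\hat z\|^2$. Also, $\Phi$ varies by at most $\rho D$ on $Z$.

**Lemma 3.1** If $\hat z$ is not $\epsilon$-stationary, there is $z'\in Z$ such that

$$
\ell\big(\hat z+\tau(z'-\hat z)\big)\le\Phi(\hat z)-\tau\epsilon\qquad\text{for }0\le\tau\le1.
$$

**Proof:** Let $s=\|c^+(\hat z)\|_1$. Moving the fraction $s/(s+\sigma)$ of the way towards the point in **A3** satisfies the linearized constraints. Hence $\chi(\hat z)\ge-LDs/\sigma$.

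Let $z'$ attain $\chi(\hat z)$. Then

$$
\Phi(\hat z)-\ell(z')=\chi(\hat z)+\mu s\ge\max(\chi(\hat z),s)>\epsilon.
$$

The claim follows because $\ell$ is convex and $\ell(\hat z)=\Phi(\hat z)$. $\square$

**Remark 3.1** Consider the SQP method that replaces $\hat z$ by the minimizer of $\ell(z)+\frac\rho2\|z-\hat z\|^2$ over $Z$. By Lemma 3.1 with $\tau=\epsilon/(\rho D^2)$, each step from a point that is not $\epsilon$-stationary lowers $\Phi$ by at least $\epsilon^2/(2\rho D^2)$. An $\epsilon$-stationary point is therefore reached within $2\rho^2D^3/\epsilon^2$ steps, as in [2]. On $(P_\beta)$ this is polynomial in $d$ and $1/\epsilon$ from any starting point in $Z$.

**Lemma 3.2** The left-hand side of (10) is at most $\Psi(x',y')$ for all $(x',y')\in Z$. Its gradient has norm at most $W$.

**Proof:** Let $\lambda$, with $0\le\lambda\le\mu\mathbf 1$, be the multiplier that defines $w$. Let $\Psi_\lambda$ be $\Psi$ with $\Phi$ replaced by $f+\lambda^Tc$. Then $\Psi_\lambda\le\Psi$, with equality at $(x,y)$, and $x$ minimizes $\Psi_\lambda(\cdot,y)$ over $X$.

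Along a direction $(s_x,s_y)$ in $Z$, the second derivative of $\Psi_\lambda$ is at least

$$
\alpha\|s_x\|^2-2\rho\|s_x\|\|s_y\|+(\omega-\rho)\|s_y\|^2\ge0.
$$

So $\Psi_\lambda$ is convex on $Z$. In its gradient inequality at $(x,y)$, the term in $x'-x$ is nonnegative. Dropping that term gives the first claim. The second follows from $\|w\|\le\rho$. $\square$

**Theorem 3.1** Under **A1**–**A3**, the algorithm returns an $\epsilon$-stationary point after at most

$$
1+J\,(1+2\rho D/\delta)
$$

subproblems. This is $O(\epsilon^{-4})$, with a constant that is polynomial in $L$, $D$, $1/\sigma$, $\gamma$ and $1/\alpha$ and does not otherwise depend on the dimensions.

**Proof:** Each change of centre lowers $\Phi$ by at least $\delta/2$, so there are at most $2\rho D/\delta$ changes. At most $J$ subproblems are solved for each centre. This gives the count.

Suppose that the final centre is not $\epsilon$-stationary. Put $\tau=2\delta/\epsilon\le1$ and $z^\circ=\hat z+\tau(z'-\hat z)$, with $z'$ from Lemma 3.1. Then

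$$
\Psi(z^\circ)\le\Phi(\hat z)-\tau\epsilon+\tfrac12(\rho+\gamma+\omega)\tau^2D^2=\Phi(\hat z)-\delta.
$$

By Lemma 3.2, $y^\circ$ satisfies every cut for this centre. The master is therefore feasible, and the algorithm must have stopped with $J$ cuts.

Each cut is violated by more than $\delta/2$ at the point that generated it. The next projection thus moves $y$ by more than $\delta/(2W)$, and lowers $\|y-y^\circ\|^2$ by more than $\delta^2/(4W^2)$. The first trial point for this centre is $\hat y$, and $\|\hat y-y^\circ\|\le\tau D$. Hence

$$
J<(2W\tau D/\delta)^2=(4WD/\epsilon)^2,
$$

contrary to the definition of $J$. $\square$

### 3.1 Consequences for bundle methods

Theorem 2.1 applies however a bundle method shifts or combines its cuts. Lemma 3.2 indicates what is missing. Its shift $\omega$ is finite because the subproblem has curvature in $x$, and the master cannot supply that curvature.

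It is argued in [6] that bundle-based decomposition needs some form of restoration. When the objective is already strongly convex in $x$, this takes a precise form.

**Corollary 3.1** Consider problems that satisfy **A1**–**A3**, with $f$ $\alpha$-strongly convex in $x$, and with $L$, $D$, $1/\sigma$, $1/\alpha$ bounded by a fixed, sufficiently large polynomial in $d$.

1. A local Benders method that uses $(E)$ finds a $\frac14$-stationary point with polynomially many subproblems.
2. A local Benders method that uses only $(S)$ and $(F)$ needs, in the worst case, at least $\frac14e^{d/512}$ trial points to find a feasible or $\frac14$-stationary point with probability $\frac12$.

**Proof:** Part 1 is Theorem 3.1 with $\gamma=0$. In that case the master uses only the values and slopes of $(E)$.

For part 2, take $(P_0)$ with the objective $\eta+\frac\alpha2\|x\|^2$, where $\alpha=1/(32dM^2)$. Since $\|x\|^2\le4dM^2$ on $X$, the point $z'$ in the proof of Lemma 2.2 gives $\chi\ge\eta+\frac34$.

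Near a blind point $(S)$ is infeasible, and $(F)$ does not involve the objective. The replies at blind points are therefore unchanged, and the proof of Theorem 2.1 applies. At a blind point, (9) gives $\chi+\|c^+\|_1>\frac34$, which excludes $\frac14$-stationarity. $\square$

### 3.2 Scope and open points

1. For nonconvex problems, the question in [6] has a worst-case answer. Solving the subproblems exactly and passing on only local values and slopes can be exponentially slower than SQP. Unbounded subproblem multipliers are not needed for this to happen.

2. Theorem 2.1 does not cover methods that give the master global information. An example is Geoffrion's exact cut function $y\mapsto\min_{x\in X}(f+\lambda^Tc)$, which in general leads to a nonconvex master. Nor does it cover subproblems in which $y$ may move, as in the augmented Lagrangian approach mentioned in [6].

3. The example relies on exact replies and on a degenerate subproblem at $u=0$. It says nothing about average performance. A solver whose errors or tie-breaking depend on inactive constraints could leak information about $a$.

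4. The algorithm of Section 3 needs bounds on $L$, $D$ and $1/\sigma$, all of which belong to the undecomposed problem. Whether the particular enlargement rule of [6] can replace $(E)$ in part 1 of Corollary 3.1 is not settled here.
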